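\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\Cov}{Cov}

\title{Perfectness in Gaussian graphical models\\ by solving for one edge weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution is perfect with respect to a graph if its conditional independences are exactly the separations of the graph. It is known that almost every Gaussian distribution that is Markovian with respect to an undirected graph is also perfect. Existing proofs express each unwanted independence as a polynomial equation, show that the polynomial is not identically zero, and appeal to the fact that its zero set is null. We give a proof that needs none of these steps. In an imperfect model, some column of a conditional covariance matrix vanishes at one end of an edge and not at the other. The linear system defining that column then determines the weight of the edge from the other entries of the precision matrix, and one application of Fubini's theorem finishes the proof.
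\end{abstract}

\section{Introduction}

An undirected graphical model describes a random vector $X=(X_1,\dots,X_d)$ by a graph $G$ with one node for each coordinate~\cite{Lau96}. The distribution of $X$ is \emph{Markovian} with respect to $G$ if each separation in $G$ yields a conditional independence (CI) among the coordinates. For a regular Gaussian vector, this says that the precision matrix $A$, the inverse of the covariance matrix, vanishes at the non-edges of $G$.

One would also like to infer dependence from the absence of separation. Distributions for which this inference is always valid are called \emph{perfect}, or \emph{faithful}. Perfectness can fail, since the effects of different paths may cancel, and it is natural to ask how often it does.

The answer in the Gaussian case is that failures have Lebesgue measure zero. This is contained in results on chain graphs~\cite{LPM01,Pen11}, and it is the main theorem of Amini, Aragam and Zhou~\cite{AAZ19}, who gave a direct proof for undirected graphs. The purpose of this paper is to give a simpler proof. We show that in every imperfect precision matrix, some edge weight is given by one of finitely many formulas in the other entries. The imperfect matrices therefore lie on finitely many graphs of functions, and these are null sets. The proof uses only the covariance of a conditioned Gaussian vector and Fubini's theorem. It involves no determinant, no induction and no construction of a perfect or partly perfect example.

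Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:ggm} fixes notation. The theorem is stated in Section~\ref{sec:main} and the null sets are defined in Section~\ref{sec:null}. Section~\ref{sec:proofs} contains the proof. Section~\ref{sec:aux} verifies the textbook Gaussian facts that we use and derives two corollaries.

\subsection{Related work}\label{sec:related}

Measure-zero theorems for faithfulness go back to work on directed acyclic graphs~\cite{SGS93,Mee95}, whose polynomial method was carried over to Gaussian chain graphs in~\cite{LPM01,Pen11}. For undirected graphs, Ln\v{e}ni\v{c}ka and Mat\'u\v{s}~\cite{LM07} constructed a perfect Gaussian distribution for each graph. The proof in~\cite{AAZ19} develops their construction. It normalizes the diagonal, studies minors along rays from the identity through the cycle decomposition of permutations, and transfers the resulting null sets back to the original coordinates. The theorem also follows from the generic rank formula of Sullivant, Talaska and Draisma~\cite[Theorem~2.15]{STD10}; see~\cite[Section~2.2]{DLZ24}.

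The shortest route we know of that can be assembled from earlier ideas has three steps. First, Cramer's rule turns a CI statement into the vanishing of a minor of $A$. Second, in the absence of separation, this minor is shown to be a nonzero polynomial. One can evaluate it at a matrix whose edges form a single path, or use the path expansion of Jones and West~\cite{JW05}, or use the perfectness of models whose precision matrix is an $M$-matrix~\cite{SH15}. Third, the zero set of a nonzero polynomial is null~\cite{Oka73}, which is proved by induction on the number of variables, with Fubini's theorem at each stage. Our proof replaces all three steps by the splitting of one linear system, equation~\eqref{eq:split} below, and applies Fubini's theorem directly to sets with at most one point on each line in a coordinate direction.

The ingredients have precedents. The zero pattern of a conditional covariance matrix is used to test faithfulness in~\cite{ST14} and, under faithfulness, to find connected components in~\cite[Lemma~2.4]{DLZ24}. Deleting a coordinate at which a vector vanishes, and treating the deleted row as a linear constraint, is a familiar device for eigenvectors of random matrices; see Tao and Vu~\cite{TV17}. Leonelli~\cite[Proposition~4]{Leo26} computes how an almost-principal minor depends on one off-diagonal entry, and the cases in which this dependence is affine are the determinantal counterpart of~\eqref{eq:split}. To our knowledge, these observations have not previously been combined into a proof of the theorem.

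\subsection{Gaussian graphical models}\label{sec:ggm}

Let $G=([d],E)$ be a simple undirected graph on $[d]=\{1,\dots,d\}$. For disjoint sets $I,J,K\subset[d]$, we say that $K$ \emph{separates} $I$ and $J$ if every path between $I$ and $J$ meets $K$.

Write $\Pc_G$ for the set of symmetric positive definite matrices $A=(a_{ij})\in\reals^{d\times d}$ with $a_{ij}=0$ whenever $i\neq j$ and $ij\notin E$. The \emph{coordinates} of $A$ are its $d$ diagonal entries and its \emph{edge weights} $a_{ij}=a_{ji}$, $ij\in E$. They identify $\Pc_G$ with a nonempty open subset of $\reals^{d+|E|}$, and Lebesgue measure is taken in these coordinates. For $S\subset[d]$, the principal submatrix $A_S$ is positive definite, and $A_S^{-1}$ denotes its inverse. Subvectors and submatrices keep their original indices, and $e_j$ is the $j$th standard basis vector of the space in question.

\begin{defn}
Let $A\in\Pc_G$ and $X\sim N(0,A^{-1})$. We call $A$, and the covariance matrix $A^{-1}$, \emph{perfect} with respect to $G$ if, for all disjoint $I,J,K\subset[d]$,
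\[
K \text{ separates } I \text{ and } J \iff X_I\indep X_J\mid X_K .
\]
The set of imperfect matrices in $\Pc_G$ is denoted by $\Nc_G$.
\end{defn}

We use two standard facts~\cite{Lau96}. Their short proof is recalled in Section~\ref{sec:gauss}.

\begin{lem}\label{lem:gauss}
Let $A\in\Pc_G$, $X\sim N(0,A^{-1})$, $K\subset[d]$ and $S=[d]\setminus K$.
\begin{itemize}
\item[(a)] Given $X_K$, the vector $X_S$ is Gaussian with covariance matrix $A_S^{-1}$.
\item[(b)] If $K$ separates $I$ and $J$, then $X_I\indep X_J\mid X_K$.
\end{itemize}
\end{lem}

\section{Main result}\label{sec:main}

The first assertion below is Theorem~1 of~\cite{AAZ19}. That paper requires all edge weights to be nonzero, which only makes the exceptional set smaller.

\begin{thm}\label{thm:main}
For every undirected graph $G=([d],E)$, the set $\Nc_G$ has Lebesgue measure zero in $\reals^{d+|E|}$. Moreover, for every fixed diagonal, the edge weights for which $A\in\Nc_G$ form a set of measure zero in $\reals^{E}$.
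\end{thm}

In particular, a precision matrix drawn from a density on $\Pc_G$ is almost surely perfect. The proof shows that less than a density is needed.

\begin{cor}\label{cor:random}
Let $A$ be a random element of $\Pc_G$. Suppose that the conditional law of each edge weight, given all the other coordinates, almost surely has no atoms. Then $A$ is almost surely perfect.
\end{cor}

Both statements come from a description of the imperfect matrices, Theorem~\ref{thm:cover}, in which no measure appears. The finer statement about rays in~\cite[Theorem~2]{AAZ19} is in turn a consequence of Theorem~\ref{thm:main}; see Section~\ref{sec:rays}.

\section{Construction of the null sets}\label{sec:null}

For a set $S\subset[d]$ and nodes $j,p,q\in S$ with $pq\in E$, where $q=j$ is allowed, define
\begin{equation}\label{eq:N}
N(S,j,p,q):=\big\{A\in\Pc_G:\ u=A_S^{-1}e_j \text{ satisfies } u_p=0 \text{ and } u_q\neq0\big\}.
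\end{equation}
By Lemma~\ref{lem:gauss}(a), the entries of $u$ are the conditional covariances $u_r=\Cov(X_r,X_j\mid X_{[d]\setminus S})$. Note that $u_j>0$ for every $A\in\Pc_G$, since $A_S^{-1}$ is positive definite.

\begin{thm}\label{thm:cover}
The sets~\eqref{eq:N} have the following properties.
\begin{itemize}
\item[(a)] Every $A\in\Nc_G$ belongs to at least one of them.
\item[(b)] For $A\in N(S,j,p,q)$, the weight $a_{pq}$ is determined by the other coordinates of $A$.
\end{itemize}
\end{thm}

As an illustration, take the cycle $1-2-3-4-1$ with unit diagonal, and let $A\in N([4],1,3,2)$, so that $X_1\indep X_3$. Since $u_3=0$, rows $2$ and $4$ of $Au=e_1$ give $u_2=-a_{12}u_1$ and $u_4=-a_{14}u_1$. Row $3$ reads $a_{23}u_2+a_{34}u_4=0$. Hence $a_{23}=-a_{14}a_{34}/a_{12}$, the one value at which the two paths from $1$ to $3$ cancel.

\section{Proof of the main results}\label{sec:proofs}

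We deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:cover}, and then prove the latter.

\subsection{Proof of Theorem~\ref{thm:main}}

Each set $N(S,j,p,q)$ is Borel, because $u$ is a continuous function of $A$ on the open set $\Pc_G$. By Theorem~\ref{thm:cover}(b), it meets every line parallel to the $a_{pq}$-axis in at most one point. By Fubini's theorem it is therefore null, whether the diagonal is free or fixed. By Theorem~\ref{thm:cover}(a), these finitely many sets cover $\Nc_G$. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}

(a) Let $A\in\Nc_G$. By Lemma~\ref{lem:gauss}(b), there are disjoint $I,J,K$ with $X_I\indep X_J\mid X_K$ and a path from some $j\in J$ to some $i\in I$ that lies in $S=[d]\setminus K$. The vector $u=A_S^{-1}e_j$ has $u_j>0$ and $u_i=\Cov(X_i,X_j\mid X_K)=0$. Let $p$ be the first node of the path at which $u$ vanishes, and let $q$ be the node before it. Then $A\in N(S,j,p,q)$.

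\medskip\noindent
(b) Let $A\in N(S,j,p,q)$, $u=A_S^{-1}e_j$ and $T=S\setminus\{p\}$. We have $j,q\in T$, since $u_j$ and $u_q$ are nonzero. As $u_p=0$, the rows of $A_Su=e_j$ indexed by $T$ and by $p$ read, respectively,
\begin{equation}\label{eq:split}
A_Tu_T=e_j
\qquad\text{and}\qquad
a_{pq}u_q+\sum_{r\in T\setminus\{q\}}a_{pr}u_r=0 .
\end{equation}
The matrix $A_T$ is invertible and contains neither $a_{pq}$ nor $a_{qp}$. So the first equation determines $u_T$ from the coordinates other than $a_{pq}$. Since $u_q\neq0$, the second equation then determines $a_{pq}$. \qed

\begin{rem}
The union of the sets~\eqref{eq:N} is exactly $\Nc_G$. Indeed, let $A\in N(S,j,p,q)$. Since $u_q\neq0$, Lemma~\ref{lem:gauss} shows that $q$ lies in the component of $j$ in the subgraph induced on $S$, and hence so does its neighbor $p$. Yet $u_p=0$ gives $p\neq j$ and $X_p\indep X_j\mid X_{[d]\setminus S}$.
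\end{rem}

\section{Proofs of auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{sec:gauss}

For fixed $x_K$, the density of $X$ is proportional to $\exp(-\frac12x_S^\top A_Sx_S-x_S^\top b)$, where the vector $b$ depends only on $A$ and $x_K$. Completing the square gives~(a). For~(b), the matrix $A_S$ is block diagonal, with one block for each component of the subgraph induced on $S$, and so is $A_S^{-1}$. No component meets both $I$ and $J$. Thus, given $X_K$, the vectors $X_I$ and $X_J$ are jointly Gaussian and uncorrelated, hence independent. \qed

\subsection{Proof of Corollary~\ref{cor:random}}

Condition on all coordinates other than $a_{pq}$. By Theorem~\ref{thm:cover}(b), the event $A\in N(S,j,p,q)$ then allows at most one value of $a_{pq}$, so its conditional probability is almost surely zero. Take expectations, sum over $(S,j,p,q)$ and apply Theorem~\ref{thm:cover}(a). \qed

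\subsection{Rays from the identity}\label{sec:rays}

This subsection is not used above. It shows that the technical theorem of~\cite{AAZ19} can also be recovered. Let $g=|E|\ge2$. For $\delta\in\reals^E$, let $W_\delta$ be the symmetric matrix with edge weights $\delta$ and all other entries zero, and put $B_\delta=\{\varepsilon>0:\Id+\varepsilon W_\delta\in\Nc_G\}$.

\begin{cor}\label{cor:rays}
Let $Q$ be either the cube $[-1,1]^E$ with Lebesgue measure, or its boundary with $(g-1)$-dimensional surface measure. Then $B_\delta$ is finite for almost every $\delta\in Q$, and $\{(\delta,\varepsilon):\delta\in Q,\ \varepsilon\in B_\delta\}$ is null in $Q\times(0,\infty)$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:gauss}, a matrix $A\in\Pc_G$ is imperfect exactly when $(A_S^{-1})_{ij}=0$ for some $S$ and some distinct $i,j$ joined by a path in $S$. In particular, $\Nc_G$ is Borel. The $\varepsilon>0$ with $\Id+\varepsilon W_\delta\in\Pc_G$ form a nonempty interval with left endpoint $0$. On it, each of these finitely many entries is a rational function of $\varepsilon$. So $B_\delta$ is either finite or the whole interval.

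The set $M=\{\delta:\Id+W_\delta\in\Nc_G\}$ is Borel, and it is null by the second assertion of Theorem~\ref{thm:main}. By the dichotomy just proved, $B_\delta$ is infinite if and only if $\delta/n\in M$ for all large integers $n$. Hence
\[
Z:=\{\delta\in\reals^E: B_\delta \text{ is infinite}\}=\bigcup_{m\ge1}\bigcap_{n\ge m}nM
\]
is Borel and null. It is also invariant under positive scaling. For $f\in E$ and $t>0$, the slice $Z\cap\{\delta_f=t\}$ therefore has $t^{g-1}$ times the $(g-1)$-dimensional measure of $Z\cap\{\delta_f=1\}$, and Fubini's theorem forces this measure to be zero. The same holds for $\delta_f=-1$, so $Z$ meets every face of the cube in a null set. Finally, the set of pairs in the statement is Borel and almost all of its sections $B_\delta$ are finite, so it is null.
\end{proof}

Taking $\mathcal D=([-1,1]\setminus\{0\})^E\setminus Z$ gives parts (a)--(d) of~\cite[Theorem~2]{AAZ19}.

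\end{document}
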